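\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MMSE}{MMSE}

\begin{document}

\title{High-SNR MMSE Bounds for Multiuser Detection with an Unknown
Number of Users: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the scalar Gaussian channel that arises in the large-system
analysis of CDMA with equal-power BPSK users, each active with a fixed
probability. Tauste Campo, Guill\'en i F\`abregas and Biglieri bounded
its minimum mean-square error from above and below at high
signal-to-noise ratio (SNR). We prove both bounds at once, with one
change of variable and no series expansion. The upper bound is obtained
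at every SNR, and the lower bound above an explicit threshold that
depends on the activity rate. We then turn to their results on the system
load, which were derived from an approximation of the fixed-point
equation. For a fixed activity rate in $(0,1)$ and sufficiently large
SNR, we prove their bounds on the critical load for the exact equation.
At activity rate $0.99$, we show that their SNR condition for phase
coexistence and their lower bound on the transition load do not carry
over to the exact equation.
\end{abstract}

\section{Introduction}

A multiuser receiver that does not know who is transmitting has to
distinguish three symbols per user: two data symbols and silence. For
randomly spread code-division multiple access (CDMA), the decoupling
principle \cite{Tan02,Guo05} describes its large-system performance
through the minimum mean-square error (MMSE) of a ternary input in
Gaussian noise. Tauste Campo, Guill\'en i F\`abregas and Biglieri
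\cite[Theorem~3.3]{TGB} gave closed-form upper and lower bounds on this
MMSE at high signal-to-noise ratio (SNR). This is the central theorem of
\cite{TGB}, on which its study of the system load rests.

The proof in \cite{TGB} treats the two bounds separately. The lower bound
starts from a comparison with an on--off input. The upper bound starts
from a comparison with binary phase-shift keying (BPSK) and uses an
estimate from \cite{Loz06}. In each case a hyperbolic secant is expanded
in a series, the terms are integrated into Gaussian tail functions, these
are expanded in turn, and the leading terms are summed. Later, Alvarado
\emph{et al.} \cite[Theorem~2]{ABAK} found the leading high-SNR term of
the MMSE for finite real constellations with arbitrary probabilities.
Their limit implies the lower bound of \cite{TGB}. It does not by itself
imply the upper bound, whose constant equals the limiting one. Related
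work includes pointwise bounds on the posterior variance for equiprobable
pulse-amplitude modulation \cite{CSW} and high-SNR expansions for
finitely supported inputs \cite[Section~9]{Lara}.

Our goal is a short, self-contained proof of the theorem of \cite{TGB}.
We write the posterior variance as a sum over pairs of symbols and take
the square root of a posterior odds ratio as the variable of integration.
Apart from a small nonnegative remainder, the MMSE then \emph{equals} the
desired lower bound times an integral that increases with the SNR to
$\int_0^\infty \dd t/(1+t^2)=\pi/2$. The upper bound holds because this
integral never exceeds $\pi/2$, and the lower bound because it eventually
exceeds $1$. The whole argument is in Appendix~\ref{app:main}. It needs
no comparison input, no series and no Gaussian tail estimate.

The ingredients are classical. The pairwise form of the variance is
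Lagrange's identity, and the remainder is controlled by a Bhattacharyya
bound. Rescaling around a decision boundary and passing to the limit
under the integral is a standard device, which to our recollection is
also used in \cite{ABAK}. The kernel $1/(1+t^2)$ is the hyperbolic secant
of \cite{TGB} in another variable. What we add is the exact monotone
representation that yields both bounds together.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:mmse}
states the MMSE bounds. Section~\ref{sec:load}, which is not needed for
their proof, examines the system-load theorem \cite[Theorem~4.4]{TGB}.
Section~\ref{sec:concl} concludes. Statements of \cite{TGB} are quoted
from its arXiv version.

\section{System Model}\label{sec:model}

\subsection{The equivalent scalar channel}

Each of $K$ users is active with probability $\alpha$ and, if active,
sends an equiprobable BPSK symbol with SNR $\gamma$. A user's symbol $b$
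thus takes the values $-1,0,+1$ with probabilities
$\alpha/2,\,1-\alpha,\,\alpha/2$. With spreading gain $N$, the system
load is $\beta=K/N$. For $s\ge0$, let
\begin{equation}\label{eq:channel}
y=\sqrt{s}\,b+z,\qquad
\MMSE(s,\alpha)\triangleq\EE\big[(b-\EE[b\mid y])^2\big]
=\EE\big[\Var(b\mid y)\big],
\end{equation}
where $z$ is independent of $b$ and has density
$\varphi(z)=e^{-z^2/2}/\sqrt{2\pi}$. We abbreviate $\MMSE(s,\alpha)$ to
$M(s)$. In the large-system analysis \cite{Guo05,TGB}, the effective SNR
is $s=\eta\gamma$, where the multiuser efficiency $\eta\in(0,1]$ solves
\begin{equation}\label{eq:fp}
\eta^{-1}=1+\beta\gamma\,M(\eta\gamma).
\end{equation}

\subsection{A note on the role of the replica method}

In \cite{TGB}, the replica method links the CDMA system to
\eqref{eq:channel} and \eqref{eq:fp}. All statements below concern these
two equations themselves, so no replica assumption enters the proofs.

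\section{Large-System MMSE}\label{sec:mmse}

The following result contains \cite[Theorem~3.3]{TGB}. There, both bounds
are stated for sufficiently large $s=\eta\gamma$, and the first term of
\eqref{eq:upper} has the larger coefficient $2\alpha$.

\begin{thm}\label{thm:main}
Fix $\alpha\in[0,1]$. For every $s>0$,
\begin{equation}\label{eq:upper}
\MMSE(s,\alpha)\le\alpha e^{-s/2}
+\sqrt{\frac{\pi\alpha(1-\alpha)}{s}}\;e^{-s/8},
\end{equation}
and for all sufficiently large $s$,
\begin{equation}\label{eq:lower}
\MMSE(s,\alpha)\ge
P(s)\triangleq2\sqrt{\frac{\alpha(1-\alpha)}{\pi s}}\;e^{-s/8}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

For $\alpha\in(0,1)$, the proof also gives $M(s)/P(s)\to\pi/2$, in
agreement with \cite{ABAK}. The range of validity of \eqref{eq:lower}
must depend on $\alpha$: we have $M(s)\le\alpha$, whereas $P(s)$ has
order $\sqrt\alpha$ when $s$ is fixed and $\alpha\to0$. Although the
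theorem does not require it, the range can be made explicit.

\begin{cor}\label{cor:explicit}
For $\alpha\in(0,1)$, the bound \eqref{eq:lower} holds whenever
\[
s\ge\frac32\Big(\pi^2+\ln^2\frac{\alpha}{2(1-\alpha)}\Big).
\]
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:explicit}.
\end{IEEEproof}

For $\alpha=1/2$, for example, an effective SNR of $12$~dB is enough.

\section{Maximum System Load}\label{sec:load}

Let $\alpha\in(0,1)$. Equation \eqref{eq:fp} is equivalent to
$\Upsilon(\eta)=\beta$, where
\[
\Upsilon(\eta)\triangleq\frac{1-\eta}{\eta\gamma\,M(\eta\gamma)}.
\]
Replacing $M$ by $\frac\pi2P$ and by $P$ gives the functions introduced
in \cite{TGB}:
\[
L(\eta)\triangleq
\frac{(1-\eta)\,e^{\eta\gamma/8}}{\sqrt{\pi\eta\gamma\alpha(1-\alpha)}},
\qquad U(\eta)\triangleq\frac\pi2\,L(\eta).
\]
All three functions are continuous on $(0,1]$, tend to infinity as
$\eta\to0$, and vanish only at $\eta=1$.

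\begin{definition}
There is \emph{phase coexistence} at load $\beta$ if
$\Upsilon(\eta)=\beta$ has more than one solution. The \emph{transition
load} $\beta_\star$ and the \emph{critical load} $\beta^\star$ are the
infimum and the supremum of such loads. The \emph{bad region}
$\mathcal R_b$ consists of the smallest solutions for
$\beta\ge\beta_\star$, and the \emph{good region} $\mathcal R_g$ of the
largest solutions for $0\le\beta\le\beta^\star$. We also set
$\eta_{bc}=\min\Upsilon^{-1}(\beta^\star)$ and
$\eta_{gc}=\max\Upsilon^{-1}(\beta_\star)$.
\end{definition}

Put $\gamma_0=4(3+2\sqrt2)\approx23.31$. For $\gamma>\gamma_0$, the
polynomial $\gamma\eta^2-(\gamma-4)\eta+4$ has two roots in $(0,1)$,
\[
\eta_m=\frac{\gamma-4-\sqrt{\gamma^2-24\gamma+16}}{2\gamma},\qquad
\eta_M=\frac{\gamma-4+\sqrt{\gamma^2-24\gamma+16}}{2\gamma}.
\]
As $\gamma\to\infty$, we have $\eta_M\to1$ and
$\gamma\eta_m=4/\eta_M\to4$.

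\subsection{The approximate load function}

Theorem~4.4 of \cite{TGB} is derived by treating $\Upsilon$ as a constant
multiple of $L$. We record the result in that setting. The argument is
essentially the one in \cite{TGB}.

\begin{prop}\label{prop:approx}
Let $\alpha\in(0,1)$, and replace $\Upsilon$ by $cL$ for a constant
$c\in(1,\pi/2)$. Then phase coexistence occurs at some load if and only
if $\gamma>\gamma_0$. In that case $\mathcal R_b=(0,\eta_m]$,
$\mathcal R_g=[\eta_M,1]$, and
\begin{gather}
L(\eta_m)<\beta_\star<U(\eta_m),\label{eq:trans}\\
L(\eta_M)<\beta^\star<U(\eta_M),\label{eq:crit}\\
\min L^{-1}(\beta^\star)<\eta_{bc}<\min U^{-1}(\beta^\star),\qquad
\max L^{-1}(\beta_\star)<\eta_{gc}<\max U^{-1}(\beta_\star).
\label{eq:single}
\end{gather}
\end{prop}
\begin{IEEEproof}
On $(0,1)$,
\[
\frac{L'(\eta)}{L(\eta)}
=-\frac{\gamma\eta^2-(\gamma-4)\eta+4}{8\eta(1-\eta)}.
\]
If $\gamma\le\gamma_0$, then $L$ is strictly decreasing. Otherwise it
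decreases on $(0,\eta_m]$, increases on $[\eta_m,\eta_M]$ and decreases
on $[\eta_M,1]$. This gives the two regions, together with
$\beta_\star=cL(\eta_m)$ and $\beta^\star=cL(\eta_M)$. Finally, let $f<g$
be continuous on $(0,1)$, both running from $\infty$ to $0$. By the
intermediate value theorem, $f$ reaches any positive level before $g$
first does, and $g$ takes that level after $f$ last does. Applying this
to $L<cL<U$ gives \eqref{eq:single}.
\end{IEEEproof}

The inequalities \eqref{eq:single} replace the last two printed in
\cite[Theorem~4.4]{TGB}, where $L$ and $U$ appear to be interchanged and
the bound on $\eta_{gc}$ has $\beta^\star$ in place of $\beta_\star$.

\subsection{The exact load function}

At high SNR, the bounds on the critical load need no approximation.

\begin{thm}\label{thm:exact}
Fix $\alpha\in(0,1)$. There is an $s_0$ such that
$L(\eta)<\Upsilon(\eta)<U(\eta)$ whenever $\eta<1$ and
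$\eta\gamma\ge s_0$. For all sufficiently large $\gamma$, the exact
equation \eqref{eq:fp} exhibits phase coexistence and its critical load
satisfies \eqref{eq:crit}. Moreover, $\beta^\star$ is then the largest
load that admits a solution $\eta\ge1/2$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

The last assertion matches the description of $\beta^\star$ in \cite{TGB}
as the largest load with a good solution. The transition load behaves
differently, because the effective SNR $\gamma\eta_m$ stays bounded. To
control small effective SNRs we use \cite[Proposition~9]{GWSV}, which
states that $M'(s)=-\EE[\Var(b\mid y)^2]$ for $s>0$, and also at $s=0^+$
for an input of finite variance. Here $\Var(b\mid y)\le1$ and
$M(0)=\alpha$, so
\begin{equation}\label{eq:deriv}
M'(s)\ge-M(s),\qquad M(s)\ge\alpha e^{-s}.
\end{equation}

\begin{prop}\label{prop:counter}
Let $\alpha=0.99$ and $\beta=2.8$. For every $\gamma\ge23$, equation
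\eqref{eq:fp} has at least three solutions. Consequently, for the exact
equation at this activity rate, $\gamma\ge\gamma_0$ is not necessary for
phase coexistence, and the lower bound in \eqref{eq:trans} fails for all
sufficiently large $\gamma$.
\end{prop}
\begin{IEEEproof}
By \eqref{eq:deriv}, $M(1)\ge0.99/e$. By \eqref{eq:upper},
$M(12)<0.0025+0.0114<0.014$. Therefore
\[
\Upsilon(0^+)=\infty,\qquad
\Upsilon(1/\gamma)<\frac{e}{0.99}<2.8,\qquad
\Upsilon(12/\gamma)>\frac{11/23}{12\cdot0.014}>2.8,\qquad
\Upsilon(1)=0,
\]
so $\Upsilon$ takes the value $2.8$ at least three times. Now
$23<\gamma_0$, which gives the first consequence. For the second,
$\beta_\star\le2.8$, while
$L(\eta_m)\to\sqrt{e/(4\pi\cdot0.0099)}>4.6$.
\end{IEEEproof}

Thus \cite[Theorem~4.4]{TGB} cannot hold in its entirety for the exact
equation. It should be read as a statement about the approximation, as
the discussion around it in \cite{TGB} suggests.

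\section{Conclusions}\label{sec:concl}

The two MMSE bounds of \cite{TGB} are the statements $J\ge1$ and
$J\le\pi/2$ for a single integral $J$ that increases to $\pi/2$. Since
the underlying representation is exact, the upper bound holds at every
SNR. For a fixed activity rate in $(0,1)$ and large SNR, the same
representation confirms the critical-load bounds for the exact
fixed-point equation. The coexistence threshold and the lower bound on
the transition load hold for the approximate equation, but not in general
for the exact one.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let
\[
p_\pm=\tfrac{\alpha}{2}\,\varphi(y\mp\sqrt s),\qquad
p_0=(1-\alpha)\,\varphi(y),\qquad p=p_++p_0+p_-.
\]
The output $y$ has density $p$, and
\[
\Var(b\mid y)=\frac{p_++p_-}{p}-\frac{(p_+-p_-)^2}{p^2}
=\frac{p_+p_0+p_-p_0+4p_+p_-}{p^2}.
\]
Integrating against $p$ and using the symmetry $y\mapsto-y$, we get
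\begin{equation}\label{eq:pairs}
M(s)=2\int_{\mathbb R}\frac{p_+p_0}{p}\dd y+R(s),\qquad
R(s)\triangleq\int_{\mathbb R}\frac{4p_+p_-}{p}\dd y.
\end{equation}
Since $p\ge2\sqrt{p_+p_-}$, the last integrand is at most
$2\sqrt{p_+p_-}=\alpha e^{-s/2}\varphi(y)$. Hence
\begin{equation}\label{eq:R}
0\le R(s)\le\alpha e^{-s/2}.
\end{equation}
If $\alpha\in\{0,1\}$, then $p_+p_0=0$ and the theorem follows.

Otherwise, put $\kappa=\alpha/(2(1-\alpha))$ and $u=y-\sqrt s/2$, and
substitute $t=\sqrt{p_+/p_0}$, so that $t^2=\kappa e^{\sqrt s\,u}$. Then
\[
u=\frac{\ln(t^2/\kappa)}{\sqrt s},\qquad
\mathrm{d}y=\frac{2\dd t}{t\sqrt s},\qquad
\frac{p_-}{p_0}=\frac{\kappa^2e^{-s}}{t^2},\qquad
\sqrt{p_+p_0}=\frac12\sqrt{\frac{\alpha(1-\alpha)}{\pi}}\;
e^{-s/8}e^{-u^2/2}.
\]
As $p_+p_0/p=t\sqrt{p_+p_0}\,/\,(1+t^2+p_-/p_0)$, equation
\eqref{eq:pairs} becomes
\begin{equation}\label{eq:J}
M(s)=P(s)J(s)+R(s),\qquad
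J(s)\triangleq\int_0^\infty
\frac{\exp\!\big(-\ln^2(t^2/\kappa)/(2s)\big)}
{1+t^2+\kappa^2e^{-s}/t^2}\dd t.
\end{equation}
As $s$ increases to infinity, the numerator increases to $1$ and the
denominator decreases to $1+t^2$. By monotone convergence,
\[
J(s)\ \uparrow\ \int_0^\infty\frac{\mathrm{d}t}{1+t^2}=\frac\pi2.
\]
Thus $J(s)\le\pi/2$ for all $s>0$, and $J(s)>1$ for all large $s$. With
\eqref{eq:R} and \eqref{eq:J}, these are \eqref{eq:upper} and
\eqref{eq:lower}. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:explicit}}\label{app:explicit}

Put $\lambda=\ln\kappa$ and $\epsilon=e^{\lambda-s/2}$. We have
$1-x\le e^{-x}\le1$ for $x\ge0$, and
\[
0\le\frac1{1+t^2}-\frac1{1+t^2+\epsilon^2/t^2}
\le\frac{\epsilon^2}{t^2+\epsilon^2}.
\]
Using the classical integrals $\int_0^\infty\frac{\ln t}{1+t^2}\dd t=0$
and $\int_0^\infty\frac{\ln^2t}{1+t^2}\dd t=\frac{\pi^3}{8}$, we obtain
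\[
J(s)\ge\int_0^\infty\left[\frac{1-(2\ln t-\lambda)^2/(2s)}{1+t^2}
-\frac{\epsilon^2}{t^2+\epsilon^2}\right]\dd t
=\frac\pi2\left(1-\frac{\pi^2+\lambda^2}{2s}-\epsilon\right).
\]
Let $s\ge\frac32(\pi^2+\lambda^2)$. Since
$\lambda-\frac34\lambda^2\le\frac13$, we have
$\epsilon\le e^{1/3-3\pi^2/4}<0.001$. Hence
$J(s)\ge\frac\pi2(\frac23-0.001)>1$, and \eqref{eq:J} gives
\eqref{eq:lower}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

By concavity, $1-e^{-x/s}\ge(1-e^{-x})/s$ for $x\ge0$ and $s\ge1$.
Dropping the last term of the denominator in \eqref{eq:J}, we therefore
have, for $s\ge1$,
\[
\frac\pi2-J(s)\ge\frac1s\int_0^\infty
\frac{1-\exp\!\big(-\ln^2(t^2/\kappa)/2\big)}{1+t^2}\dd t.
\]
The integral is a positive constant, while
$R(s)/P(s)=O(\sqrt s\,e^{-3s/8})=o(1/s)$. Hence there is an $s_0\ge5$
such that $P(s)<M(s)<\frac\pi2P(s)$ for $s\ge s_0$. This is the first
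assertion.

Take $\gamma$ large enough that $\eta_m<s_0/\gamma<1/2<\eta_M$, and let
$B$ be the maximum of $\Upsilon$ on $[1/2,1]$. It is attained at some
$\eta<1$. On this interval, $L$ and $U$ are largest at $\eta_M$, by the
proof of Proposition~\ref{prop:approx}. Thus
\[
L(3/4)\le L(\eta_M)<B<U(\eta_M).
\]
On $[s_0/\gamma,1/2]$ we have $\Upsilon<U\le U(1/2)$. On
$[1/\gamma,s_0/\gamma]$ we have $\Upsilon\le e^{s_0}/\alpha$, by
\eqref{eq:deriv}. Both bounds are $o(L(3/4))$ as $\gamma\to\infty$, so
$\Upsilon<B$ on $[1/\gamma,1/2]$ for large $\gamma$.

Finally, \eqref{eq:deriv} gives $(sM(s))'\ge(1-s)M(s)\ge0$ for $s\le1$.
So on $(0,1/\gamma]$ the function $\Upsilon$ decreases strictly from
infinity to a value below $B$. It follows that every load $\beta>B$ has
exactly one solution, which lies in $(0,1/\gamma)$. The load $B$ has one
solution there and another in $[1/2,1)$. Hence $\beta^\star=B$, which
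proves the remaining assertions. \hfill$\blacksquare$

\end{document}
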